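# Tight Bounds for Large-Alphabet Compression Beyond Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Das, Jafarpour, Orlitsky and Suresh showed that patterns of i.i.d. sequences have worst-case redundancy $\tilde\Theta(n^{1/3})$. We prove that this exponent cannot be lowered by passing to the Robinson–Schensted–Knuth shape, the less informative statistic that describes a quantum source with unknown eigenbasis. Expected and worst-case shape redundancy are both $\Theta(n^{1/3})$, and exceed $0.6\,n^{1/3}$ nats for large $n$. For fixed $\delta>0$ and $e^{-\sqrt n}\le r\le n^{1/3-\delta}$, partitioning all sources into classes of shape redundancy at most $r$ takes $\exp\Theta(n^{1/3}\log^{4/3}(n/r))$ classes. We also show that $n$ copies of a quantum state distinguish, pairwise, $\exp\Theta(n^{1/3}\log^{4/3}n)$ spectra. All the lower bounds hold for patterns as well.**

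## I. Introduction

The expected and worst-case redundancies of a class $\mathcal P$ of distributions are
$$\overline R(\mathcal P)=\min_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad \hat R(\mathcal P)=\min_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)},$$
and $\overline R\le\hat R$. Logarithms are natural throughout.

For i.i.d. sources over unbounded alphabets both are infinite. They become sublinear when one keeps only the *pattern*, which renames symbols in order of first appearance [2]. For the class $\mathcal I_\psi^n$ of length-$n$ pattern distributions, [3] and [1] give
$$0.3\,n^{1/3}\le\overline R(\mathcal I^n_\psi)\le\hat R(\mathcal I^n_\psi)\le n^{1/3}\log^4n .$$
The upper bound partitions the sources into $\exp\tilde O(n^{1/3})$ classes, each of redundancy $\tilde O(n^{1/3})$. Related coverings were later used for profile maximum likelihood [4].

This suggests two ways to do better. One could discard more than the labels, or look for a partition of similar size whose classes have much smaller redundancy. We prove limits on both.

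There is a natural way to discard more. The Robinson–Schensted–Knuth (RSK) algorithm reads a sequence over an ordered alphabet and adds one box to a Young diagram for each symbol [5]. The order in which boxes are added is the *recording tableau*, and the final diagram is the *shape*. For example, *banana* has pattern $123232$, adds boxes to rows $121212$, and has shape $(3,3)$. The recording tableau takes the place of the pattern, and the second RSK tableau takes the place of the dictionary.

Measuring $n$ copies of a quantum state by weak Schur sampling gives the same shape distribution, with the eigenvalues as probabilities. This measurement is optimal for questions that do not depend on the eigenbasis [6], [7]. Shapes thus replace invariance under relabeling by invariance under all unitary maps.

No class has larger shape redundancy than pattern redundancy (Lemma 7), and the information lost can be substantial. Telling the uniform distributions on $d$ and $2d$ symbols apart takes $\Theta(\sqrt d)$ samples from the pattern and $\Theta(d)$ from the shape [8]. Lower bounds for patterns therefore do not apply to shapes.

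Universal quantum compression is well understood in fixed dimension [9], and recent papers study how the cost of spectrum estimation depends on the dimension [10]–[12]. For unbounded dimension, we know of no earlier determination of the redundancy or the packing numbers of shapes.

## II. Results

A *source* is a distribution on a finite or countable alphabet, sampled i.i.d. Let $\mathcal I^n_\lambda$ be the class of length-$n$ shape distributions of all sources. Throughout, $n$ is sufficiently large, and $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** *With $\gamma$ denoting Euler's constant,*
$$\tfrac32\big(2\pi e^{-4-\gamma}\big)^{1/3}n^{1/3}-C\log n\le\overline R(\mathcal I^n_\lambda)\le\hat R(\mathcal I_\lambda^n)\le Cn^{1/3}.$$

The constant on the left is $0.601\ldots$. The lower bound transfers to patterns, where it improves the constant $0.3$ of [3].

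Let $\overline K_n(r)$ and $\hat K_n(r)$ be the least numbers of classes into which the sources can be partitioned so that each class has expected, respectively worst-case, shape redundancy at most $r$.

**Theorem 2.** *Fix $0<\delta\le1/3$. For $e^{-\sqrt n}\le r\le n^{1/3-\delta}$, both $\log\overline K_n(r)$ and $\log\hat K_n(r)$ are*
$$\Theta\big(n^{1/3}\log^{4/3}(n/r)\big),$$
*with constants depending only on $\delta$.*

In particular, no partition into $\exp O(n^{1/3}\log n)$ classes, the number used in [1, Lemma 7], brings the redundancy of every class down to $n^{1/3-\delta}$. This holds for shapes and for patterns.

Let $M_n(\epsilon)$ be the largest number of sources whose shape distributions are pairwise at total variation distance at least $\epsilon$.

**Theorem 3.** *For $e^{-\sqrt n}\le\epsilon\le1-n^{-1/4}$,*
$$\log M_n(\epsilon)=\Theta\big(n^{1/3}\log^{4/3}(n/\epsilon)\big).$$

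By comparison, Theorem 1 implies that a single test can identify only $\exp O(n^{1/3})$ sources with success probability $1/2$ each.

**Corollary 4.** *Fix $0<\epsilon<1/2$. Let $s$ be the least number such that every source has shape distribution within total variation $\epsilon$ of that of a source with at most $s$ distinct nonzero probabilities. Then $s=\Theta((n\log n)^{1/3})$.*

The upper bounds above are claimed only for shapes. Section III collects the tools, and Section IV contains the proofs.

## III. Preliminaries

### A. Worst-Case Redundancy

Write $\|\cdot\|$ for the $\ell_1$ norm. For a set $\mathcal F$ of summable functions, let
$$S(\mathcal F)=\sum_x\sup_{F\in\mathcal F}|F(x)|.$$
This quantity is subadditive under unions and sums of sets, and Shtarkov's formula states that $\hat R(\mathcal P)=\log S(\mathcal P)$. For lower bounds we use the standard fact that $\overline R$ is at least the mutual information between source and observation under any prior.

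**Lemma 5** (Channels). *Passing the observation through a fixed channel increases neither $\overline R$ nor $\hat R$.*

*Proof:* Pass $Q$ through the same channel. Divergences and maximal likelihood ratios do not increase. ∎

**Lemma 6** (Subspaces). *If $\mathcal F$ spans a space of dimension $D$, then $S(\mathcal F)\le D\sup_{F\in\mathcal F}\|F\|$.*

*Proof:* Take an Auerbach basis $e_1,\dots,e_D$, so that the basis vectors and coordinate functionals have norm one. Then $|F|\le\|F\|\sum_i|e_i|$ pointwise. ∎

### B. Shapes and Profiles

We use standard facts on symmetric functions [5, Ch. 7]. Let $s_\lambda$ be the Schur function and $f^\lambda$ the number of standard tableaux of shape $\lambda$. Under a source $p$, each recording tableau of shape $\lambda$ has probability $s_\lambda(p)$. Hence the shape has probability $f^\lambda s_\lambda(p)$, and recording tableaux have the same redundancies as shapes.

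**Lemma 7.** *The length-$n$ shape can be simulated from the length-$n$ pattern, and any shorter shape from the length-$n$ shape, by channels that do not depend on the source.*

*Proof:* The pattern determines the *profile* $\mu$, the sorted list of symbol multiplicities. It has probability $\binom n\mu m_\mu(p)$, where $m_\mu$ is the monomial symmetric function. The Kostka numbers satisfy $s_\lambda=\sum_\mu K_{\lambda\mu}m_\mu$ and $\sum_\lambda f^\lambda K_{\lambda\mu}=\binom n\mu$. The first channel therefore outputs $\lambda$ with probability $f^\lambda K_{\lambda\mu}/\binom n\mu$.

The second channel draws a uniform standard tableau of the given shape and keeps its initial boxes. ∎

### C. Poisson Sampling and Shape Probability

As in [1], it helps to randomize the length. Write $\mathrm{poi}(y,j)=e^{-y}y^j/j!$. If the length is Poisson with mean $\nu$, and $y=\nu p$ is the multiset of *parameters*, the shape has distribution
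$$P_y(\lambda)=e^{-\sum y_i}\frac{f^\lambda}{|\lambda|!}s_\lambda(y).$$
For $d$ parameters, put $\ell_j=\lambda_j+d-j$ and $\Delta(x)=\prod_{i<j}(x_i-x_j)$. The determinantal formulas for $f^\lambda$ and $s_\lambda$ give the familiar expression (see [13])
$$P_y(\ell)=\frac{\Delta(\ell)}{\Delta(y)}\det[\mathrm{poi}(y_i,\ell_j)].\tag{1}$$

The Littlewood–Richardson coefficients $c^\lambda_{\mu\mu'}$ define a channel that sends $(\mu,\mu')$ to $\lambda$ with probability
$$c^\lambda_{\mu\mu'}\,\frac{f^\lambda/|\lambda|!}{(f^\mu/|\mu|!)(f^{\mu'}/|\mu'|!)}.$$
Its bilinear extension $*$ makes $\ell_1$ a commutative Banach algebra, whose unit is the empty shape. We have
$$P_{y\cup y'}=P_y*P_{y'},\qquad S(\mathcal F*\mathcal G)\le S(\mathcal F)S(\mathcal G).\tag{2}$$
Changing one parameter at a time gives
$$\|P_y-P_{y'}\|\le2\sum_i|y_i-y_i'|.\tag{3}$$

The shape determines the length, whose law does not depend on the source. Thus $S-1$, total variation and mutual information under Poisson sampling are averages of their fixed-length values. We use two consequences.

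- For $\nu=n$, the value at length $n$ is at most $1/\mathrm{poi}(n,n)\le3\sqrt n$ times the Poisson value.
- For $\nu=n/2$, the length exceeds $n$ with probability at most $e^{-n/6}$. By Lemma 7, passing to length $n$ loses at most $e^{-n/6}$ in total variation, and at most $e^{-n/6}$ times the prior entropy in mutual information.

Both lower bounds use the following identity, of a kind well known in random matrix theory [14].

**Lemma 8.** *Let $x_1>\dots>x_d$ have density or mass function proportional to $\Delta(x)\det[w_i(x_j)]$, where the weights $w_i$ have all moments. Let $B$ and $B_+$ be monic polynomials of degrees $d$ and $d+1$ that integrate to zero against every $w_i$. Then $\chi(z)=\prod_j(z-x_j)$ satisfies $\mathbb E\chi=B$ and*
$$(z-w)\,\mathbb E[\chi(z)\chi(w)]=B_+(z)B(w)-B(z)B_+(w).$$

*Proof:* The product $(z-w)\chi(z)\chi(w)\Delta(x)$ is the determinant of the polynomials $B_+,B,t^{d-1},\dots,1$ evaluated at $z,w,x_1,\dots,x_d$. Integrating against $\det[w_i(x_j)]$ replaces the evaluations at the $x_j$ by integrals against the $w_i$.

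The resulting matrix is block triangular. Its upper $2\times2$ block gives the stated expression, and its lower block gives the normalizing constant. The same argument with one extra point gives the mean. Since the lower block is nonsingular, such a $B$ always exists. ∎

## IV. Proofs

### A. Overview

The lower bounds describe a source by the polynomial whose roots are its parameters. In these coordinates Lemma 8 gives exact covariances. For Theorem 1 we apply it to the source given the shape. For Theorems 2 and 3 we apply it to the shape given the source. For suitable sources on $d$ symbols, this estimates $\Omega(d)$ values of the polynomial with variance $e^{O(d^3/n)}$. At precision $e^{-L}$, about $(nL)^{1/3}$ coordinates then carry about $L$ nats each.

The upper bounds follow [1] in separating low, medium and high parameters and dividing the medium range into bins. The main new step, Theorem 13, replaces the parameters in a bin by $O(L)$ distinct values. Its proof is deferred to Section IV-D.

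### B. Details of the Lower Bounds

*Proof of the lower bound in Theorem 1:* Let $2\le d\le n$. Draw $p_1>\dots>p_d>0$ from the simplex with density proportional to $\Delta(p)^2$, and let $\lambda$ be the shape of $n$ samples.

Put $N=n+d^2$ and $x=Gp$, where $G$ is an independent gamma variable with shape $N$ and scale one. Let $\mathbf a\in\mathbb R^d$ list the nonleading coefficients of $\chi(z)=\prod_j(z-x_j)$. With $h$ denoting differential entropy,
$$\overline R(\mathcal I^n_\lambda)\ge I(p;\lambda)=h(\mathbf a)-h(\mathbf a\mid\lambda).$$
Write $\Sigma=\sum_{j=1}^{d-1}j\log j$.

Given $\lambda$, the density of $x$ is proportional to
$$\Delta(x)^2s_\lambda(x)e^{-\sum x_j}=\Delta(x)\det[x_j^{\ell_i}e^{-x_j}].$$
Integration by parts shows that in Lemma 8 we may take $B_+=zB-zB'$. If $b_1,\dots,b_d$ are the roots of $B$, this gives
$$\operatorname{Cov}(\chi(z),\chi(w)\mid\lambda)=\sum_ib_i\,\frac{B(z)}{z-b_i}\,\frac{B(w)}{w-b_i}.$$
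Since $x$ has a density, $\mathbb E[|\chi(b_i)|^2\mid\lambda]>0$. Taking $(z,w)=(b_i,\bar b_i)$ shows that the roots are real, simple and positive. Their sum is $\mathbb EG=N$, and the conditional covariance matrix of $\mathbf a$ has determinant $\Delta(b)^2\prod_i b_i$.

Among positive vectors with sum $d^2$, this expression is largest at the zeros of the $d$th Laguerre polynomial, where it equals $\prod_{j\le d}j^{2j}$ [15, §§6.7, 6.71]. It is homogeneous of degree $d^2$, so the Gaussian entropy bound yields
$$h(\mathbf a\mid\lambda)\le\frac d2\log(2\pi e)+\Sigma+d\log d+\frac{d^2}2\log\frac N{d^2}.\tag{4}$$

To compute $h(\mathbf a)$, let $x^0$ and $\mathbf a^0$ be defined in the same way from a gamma variable of shape $d^2$. Then $x^0$ has density $\Delta(x)^2e^{-\sum x_j}/\prod_{j<d}j!^2$. The Jacobian from roots to coefficients is $\Delta(x)$, so
$$h(\mathbf a^0)=2\sum_{j<d}\log j!+d^2-\mathbb E\log\Delta(x^0).$$
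The Laguerre form of Selberg's integral [16, Ch. 17] is
$$\int_{\mathbb R_+^d}|\Delta(x)|^{2\beta}e^{-\sum x_j}dx=\prod_{j=0}^{d-1}\frac{\Gamma(1+j\beta)\,\Gamma(1+(j+1)\beta)}{\Gamma(1+\beta)}.$$
Its logarithmic derivative at $\beta=1$ gives $2\,\mathbb E\log\Delta(x^0)=2\Sigma+d\log d+\gamma d+O(\log d)$. By Stirling's formula,
$$h(\mathbf a^0)=\Sigma+\frac d2\log d+d\log(2\pi)-\frac{\gamma d}2+O(\log d).\tag{5}$$

Lebesgue measure on the coefficients is $G^{d(d+1)/2}\Delta(p)\,d(\log G)\,dp$. A gamma variable of shape $t\ge1$ has $\mathbb E\log G=\log t+O(1/t)$ and $h(\log G)=-\frac12\log t+O(1)$. Hence
$$h(\mathbf a)=h(\mathbf a^0)+\frac{d(d+1)}2\log\frac N{d^2}+O(\log n).\tag{6}$$

Combining (4)–(6),
$$I(p;\lambda)\ge\frac d2\log\frac{2\pi n}{e^{1+\gamma}d^3}-O(\log n).$$
Take $d=\lfloor(2\pi e^{-4-\gamma}n)^{1/3}\rfloor$. ∎

We next apply Lemma 8 in the other direction.

**Lemma 9.** *For each $d$ there is a polynomial $\hat A$, determined by the shape alone, such that under $P_y$, for any $d$ distinct positive parameters,*
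$$\mathbb E\hat A(z)=A(z):=\prod_i(z-y_i),$$
$$\mathbb E[\hat A(z)\hat A(w)]=\int_0^\infty e^{-t}\prod_i\big((z-y_i)(w-y_i)+ty_i\big)\,dt.$$

*Proof:* The map $\mathcal Ef(z)=\sum_jf(j)\,\mathrm{poi}(z,j)$ is a linear bijection on polynomials that preserves degrees and leading coefficients. It turns multiplication by the variable into $z(1+\partial_z)$.

By (1), Lemma 8 applies to $\chi(z)=\prod_j(z-\ell_j)$ with $B=\mathcal E^{-1}A$ and $B_+=\mathcal E^{-1}(zA)$. Put $\hat A=\mathcal E\chi$, which has mean $A$. Applying $\mathcal E$ in both variables shows that $M=\mathbb E[\hat A(z)\hat A(w)]$ satisfies
$$(z-w+z\partial_z-w\partial_w)M=(z-w)A(z)A(w).$$
Regard the symmetric polynomial $M$ as a function of $s=z+w$ and $zw$. The equation becomes
$$(1+\partial_s)M=\prod_i(zw-sy_i+y_i^2).$$
On polynomials, the inverse of $1+\partial_s$ is $F\mapsto\int_0^\infty e^{-t}F(s-t)\,dt$. ∎

Our sources come from the roots of perturbed Chebyshev polynomials. Such roots are a standard source of moment-matching examples; see, for instance, [17].

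**Lemma 10.** *Let $12\le d\le n$, $\theta=d^3/n\ge3$ and $m=\lceil e^\theta\rceil$. For some $D\in[d/4,d]$ there are sources $p^v$, indexed by $v\in\{0,\dots,m-1\}^D$, and a function $X$ of the shape such that, under Poisson sampling of $p^v$ with mean $n/2$,*
$$\mathbb EX=v,\qquad\operatorname{Cov}X\preceq\sigma^2I.$$
*Here $\sigma^2=e^{C_0\theta}\log^3n\ge m^2$, and $C_0$ is an absolute constant.*

*Proof:* Let $T_d$ be the Chebyshev polynomial. Let $\zeta_1<\dots<\zeta_D$ be the zeros of $T_{d-1}$ in $[-\frac12,\frac12]$. There are at least $d/4$ of them, at least $1/d$ apart.

Put $\eta=1/(4m\log d)$. Let $q_v$ be the polynomial of degree at most $d-2$ that equals $\eta v_j$ at $\zeta_j$ and vanishes at the other zeros of $T_{d-1}$. The Lebesgue constant of these zeros is at most $1+\frac2\pi\log d$ [18], so $|q_v|\le\frac12$ on $[-1,1]$.

Therefore $F=T_d+q_v$ alternates in sign at the extrema of $T_d$. It has $d$ simple roots $u_i\in(-1,1)$, and they sum to zero. Define $p^v_i=(2+u_i)/(2d)$. The parameters are then $y_i=\alpha(2+u_i)$ with $\alpha=n/(4d)$.

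By Lemma 9, $\hat F(\zeta)=2^{d-1}\alpha^{-d}\hat A(\alpha(2+\zeta))$ has mean $F(\zeta)$, and
$$\operatorname{Cov}(\hat F(\zeta),\hat F(\omega))=\int_0^\infty e^{-t}\big[F(\zeta')F(\omega')-F(\zeta)F(\omega)\big]dt.\tag{7}$$
Here $\zeta'$ and $\omega'$ are the roots of
$$g(u)=(u-\zeta)(u-\omega)+\tau(2+u),\qquad\tau=t/\alpha.$$

Let $\zeta,\omega\in[-\frac12,\frac12]$. A root of $g$ at distance $\rho$ from $\{\zeta,\omega\}$ satisfies $\rho^2\le\tau(\frac52+\rho)$, and so $1+\rho\le(1+\sqrt\tau)^2$. Bernstein's growth inequality gives $|F(u)|\le\frac32|u+\sqrt{u^2-1}|^d$, using the branch of modulus at least one. Within distance $\rho$ of $[-\frac12,\frac12]$, that modulus is at most $(1+\rho)^C$. The bracket in (7) is therefore at most $Ce^{Cd\sqrt\tau}$ in absolute value.

Suppose also that $\beta=|\zeta-\omega|\ge1/d$. There are two cases.

- If $\tau\le\beta^2/10$, then $g$ is nonpositive at the midpoint of $\zeta$ and $\omega$. Its roots lie between these points, one in each half, within $5\tau/\beta$ of the respective endpoints. Bernstein's derivative inequality gives $|F'|\le2d$ there, so the bracket is at most $30d\tau/\beta$ in absolute value.
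- If $\tau>\beta^2/10$, then $d\tau/\beta>1/10$, and we use the preceding bound.

In both cases the bracket is bounded by $C(d\tau/\beta)e^{Cd\sqrt\tau}$. Since $d^2\tau=4\theta t$, integration gives, for all $i$ and $j$,
$$|\operatorname{Cov}(\hat F(\zeta_i),\hat F(\zeta_j))|\le\frac{e^{C\theta}}{1+|i-j|}.$$
Set $X_j=(\hat F(\zeta_j)-T_d(\zeta_j))/\eta$, and bound the norm of its covariance matrix by the largest absolute row sum. ∎

*Proof of the lower bound in Theorem 2:* Put $L=\log(n/r)$. The assumption on $r$ implies $\log(n^{1/3}/r)\ge\delta L$. Apply Lemma 10 with $d=\lfloor(\delta Ln/(2C_0))^{1/3}\rfloor$. For large $n$,
$$\frac D{8\sigma^2}\ge2r,\qquad D\log m=\Theta(n^{1/3}L^{4/3}).\tag{8}$$

Suppose there are at most $m^{D/2}$ classes. One class contains at least $m^{D/2}$ of the sources $p^v$. Let $V$ be uniform on their indices.

Condition on $V_1,\dots,V_{j-1}$. Let $P_x$ be the law of the Poisson-sampled shape given $V_j=x$, let $\bar P$ be the mixture of these laws, and let $\bar x$ be the mean of $V_j$. Under each of these laws $\mathbb EX_j^2\le2\sigma^2$. By Cauchy–Schwarz,
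$$(x-\bar x)^2=\Big(\sum X_j\,(P_x-\bar P)\Big)^2\le8\sigma^2\sum\big(\sqrt{P_x}-\sqrt{\bar P}\big)^2\le8\sigma^2D(P_x\|\bar P).$$
Averaging and applying the chain rule,
$$I(V;\lambda)\ge\frac{D\bar v}{8\sigma^2},\qquad\bar v=\frac1D\sum_j\mathbb E\operatorname{Var}(V_j\mid V_1,\dots,V_{j-1}).$$

An integer random variable of variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. Since $H(V)\ge\frac D2\log m$, concavity gives $2\pi e(\bar v+\frac1{12})\ge m$, and so $\bar v\ge1$.

Thus $I(V;\lambda)\ge2r$. Passing to length $n$ loses at most $e^{-n/6}D\log m<r$, so this class has expected redundancy greater than $r$. Hence $\hat K_n(r)\ge\overline K_n(r)>m^{D/2}$. ∎

*Proof of the lower bound in Theorem 3:* Use (8) with $r=\epsilon/(1-\epsilon)$ and $\delta=1/12$, so that $L=\Theta(\log(n/\epsilon))$. A greedy choice gives $m^{D/2}2^{-D}$ indices at pairwise Hamming distance at least $D/2$.

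For two of them, $v$ and $v'$, let $Z$ be the component of $X-(v+v')/2$ in the direction of $v-v'$. Under their laws $P$ and $P'$, its means are $\pm g/2$ with $g^2\ge D/2$, and its variances are at most $\sigma^2$. By Cauchy–Schwarz,
$$g^2\le\|P-P'\|\sum Z^2(P+P')\le\|P-P'\|\,(2\sigma^2+g^2/2).$$
The total variation is therefore at least $D/(D+8\sigma^2)\ge2\epsilon/(1+\epsilon)$. This exceeds $\epsilon+e^{-n/6}$, so the distance at length $n$ is at least $\epsilon$. ∎

### C. Details of the Upper Bounds

From now on the Poisson mean is $n$, and every multiset of parameters has sum at most $n$. For the low range we expand a logarithm in power sums, as is done for Poisson binomial distributions in [19].

**Lemma 11.** *For an integer $k\ge10\log n$, the multisets of parameters at most $1/8$ can be partitioned into $e^{Ck^2}$ classes, each with $\log S\le e^{-k/2}$.*

*Proof:* For complex $|z|\le1/4$, we have $\|P_{\{z\}}-1\|\le e^{2|z|}-1<0.65$. In the algebra of (2), therefore, $\log P_{\{z\}}=\sum_{i\ge1}g_iz^i$, and Cauchy's estimate gives $\|g_i\|\le2\cdot4^i$. Hence
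$$P_y=\exp\Big(\sum_ig_i\pi_i(y)\Big),\qquad\pi_i(y)=\sum_jy_j^i\le n8^{1-i}.$$

Classify $y$ by $\pi_1,\dots,\pi_k$, rounded to multiples of $8^{-k}$. Within a class, $\pi_i$ varies by at most $\eta_i$, where $\eta_i=8^{-k}$ for $i\le k$ and $\eta_i=n8^{1-i}$ for $i>k$.

If $y^0$ is one member, every distribution in the class is bounded pointwise by $P_{y^0}*\exp(\sum_i\eta_i|g_i|)$. Thus $\log S\le\sum_i\eta_i\|g_i\|\le19n2^{-k}\le e^{-k/2}$. ∎

Divide the remaining range into *cells* $U_0=(\frac18,1]$ and $U_j=(j^2,(j+1)^2]$ for $j\ge1$. The *label* of a multiset in $U_j$ consists of its size $m$ and its sum rounded up to a multiple of $j+1$. Each size allows at most $2m+1$ labels.

Let $\operatorname{par}(i)\le\min(2^i,e^{3\sqrt i})$ be the number of partitions of $i$. The next lemma plays the role of [1, Theorem 10], with an average over unitary matrices in place of permutations.

**Lemma 12.** *Fix a cell and a label. Then $P_y=\sum_{i\ge0}F_i(y)$, where $\|F_i(y)\|\le C6^{-i}$ and, as $y$ varies, $F_i(y)$ spans a space of dimension at most $\operatorname{par}(i)$. Consequently $S(\{F_i(y)\})\le C3^{-i}$ and $S(\{P_y\})\le C$.*

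*Proof:* Assume $m\ge1$. Let $c$ be the rounded sum divided by $m$, and write $y_i=c+\sqrt c\,u_i$. Then $|u_i|\le6$ and $|\sum_iu_i|\le3$. Denote the expression (1) by $P^u$. For each shape it is an entire symmetric function of $u$, and we let $F_i$ be its homogeneous part of degree $i$. This proves the dimension claim.

At $u=0$,
$$P^0(\ell)=\frac{\Delta(\ell)^2\prod_j\mathrm{poi}(c,\ell_j)}{c^{m(m-1)/2}\prod_{j<m}j!}.$$
For complex $s$, Cauchy–Binet and the Harish-Chandra–Itzykson–Zuber formula [20] give
$$\sum_\ell\frac{|P^{su}(\ell)|^2}{P^0(\ell)}=\Big(\prod_{j<m}j!\Big)\frac{\det[e^{|s|^2u_iu_j}]}{|\Delta(su)|^2}=\mathbb E\,e^{|s|^2\operatorname{tr}(uUuU^*)}.$$
Here $u$ is viewed as a diagonal matrix, $U$ is a Haar unitary, and repeated entries are handled by continuity.

For $|s|=6$, the exponent has mean $36(\sum u_i)^2/m\le C$ and is $C\sqrt m$-Lipschitz in the Hilbert–Schmidt norm. A $\Lambda$-Lipschitz function $\phi$ on the unitary group satisfies $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{C\Lambda^2/m}$ [21]. Thus the displayed sum is at most $C$, independently of $m$.

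Cauchy–Schwarz now gives $\|P^{su}\|\le C$, and Cauchy's estimate gives $\|F_i\|\le C6^{-i}$. The bounds on $S$ follow from Lemma 6. ∎

*Proof of the upper bound in Theorem 1:* Classify the sources by Lemma 11 with $k=\lceil10\log n\rceil$, and by the labels of all cells.

The cell sizes satisfy $m_0\le8n$ and $\sum_jj^2m_j\le n$. So only $O(n^{1/3})$ cells are occupied, and by (2) each class has $\log S=O(n^{1/3})$.

With $\beta=n^{-2/3}$, the number of label sequences is at most
$$(8n+1)^2e^{\beta n}\prod_{j\ge1}\sum_{m\ge0}(2m+1)e^{-\beta j^2m}\le(8n+1)^2e^{\beta n}\prod_{j\ge1}(1-e^{-\beta j^2})^{-3}.$$
Comparison with an integral shows that this is $e^{O(n^{1/3})}$. Sum over the classes and pass to length $n$. ∎

For Theorems 2 and 3 we need wider bins. Given an integer $k\ge2$, call $[a,b]$ a *$k$-bin* if $b-a\ge1$ and one of the following holds:

- $a=0$ and $b\le k/2500$;
- $a\ge k$ is an integer and $b-a\le\sqrt{ka}/25$.

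In either case $\sqrt b-\sqrt a\le\sqrt k/50$.

**Theorem 13.** *For every finite multiset $y$ in a $k$-bin with sum at most $n$, there is a multiset $y'$ in the same bin, of the same size and sum, that has at most $k+1$ distinct values and satisfies $\|P_y-P_{y'}\|\le2ne^{-k}$.*

We first convert this into a worst-case bound.

**Lemma 14.** *For $k\ge10\log n$, the multisets of parameters greater than $1/8$ in a $k$-bin can be partitioned into $e^{Ck^2}$ classes, each with $\log S\le e^{-k/2}$.*

*Proof:* There are at most $8n$ parameters. Classify $y$ by the multiset $y'$ of Theorem 13, with its values rounded to multiples of $e^{-k}$. This gives $e^{Ck^2}$ classes, and by (3) each has $\ell_1$ diameter at most $36ne^{-k}$.

The bin meets $\kappa\le\sqrt k/40$ cells. Refine the partition by the labels of the parts of $y$ in those cells. The number of classes is still $e^{Ck^2}$.

Within a class, truncate each cell's expansion from Lemma 12 at degree $k$, and let $V_y$ be the $*$-product of the truncations. The $V_y$ span a space of dimension at most $e^{4\sqrt k\kappa}\le e^{k/10}$. Replacing one factor at a time and using (2),
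$$S(\{P_y-V_y\})\le\kappa C^\kappa3^{-k}\le e^{-k}.$$
Fix a member $y^0$ and apply Lemma 6 to the differences $V_y-V_{y^0}$. This gives
$$S(\{P_y\})-1\le e^{k/10}(36n+2)e^{-k}+2e^{-k}\le e^{-k/2}.\qquad∎$$

*Proof of the upper bounds in Theorems 2 and 3:* It suffices to consider $r\le1$, since $\log(n/r)=\Theta(\log n)$ for the larger values of $r$. Put $k=\lceil10\log(n/r)\rceil$ and $H=(n^2/k)^{1/3}$. Define
$$a_0=k,\qquad a_{i+1}=a_i+\lfloor\sqrt{ka_i}/25\rfloor,$$
and stop at the first $a_J\ge H$. Each step increases $\sqrt{a_i}$ by $\Omega(\sqrt k)$, so $J=O(1+n^{1/3}k^{-2/3})$.

Classify the parameters in three ranges.

- *Low.* Apply Lemma 11 to those at most $1/8$.
- *Medium.* Apply Lemma 14 to $(\frac18,k]$, which lies in a $(2500k)$-bin, and to each $(a_i,a_{i+1}]$, which lies in a $k$-bin.
- *High.* At most $n/H=(nk)^{1/3}$ parameters remain. Round each up to a multiple of $e^{-k}$. If $y^+-\eta\le y\le y^+$, then $\mathrm{poi}(y,\cdot)\le e^\eta\mathrm{poi}(y^+,\cdot)$. Each therefore adds at most $e^{-k}$ to $\log S$.

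Since $k=O(\sqrt n)$, the logarithm of the number of classes is
$$O\big((J+2)k^2+(nk)^{1/3}k\big)=O(n^{1/3}k^{4/3}).$$
By (2), each class has $S-1\le Cne^{-k/2}$ under Poisson sampling, and hence $S-1<r$ at length $n$. This proves Theorem 2.

The total variation between two members of a class is at most $S-1$. Taking $r=\epsilon$ proves Theorem 3. ∎

*Proof of Corollary 4:* Make the source finite by merging a tail of negligible mass. With $k=\lceil10\log n\rceil$, apply Theorem 13 to $[0,k]$ and to each $(a_i,a_{i+1}]$ above, and keep the high parameters. This leaves $O((nk)^{1/3})$ distinct values, with error $o(1)$ at length $n$.

Conversely, consider sources with at most $s$ distinct probabilities. Use Lemma 11 for the low parameters. For the others, record their multiplicities and their values rounded to multiples of $e^{-k}$. This gives $\exp O(s\log n+\log^2n)$ classes of diameter $o(1)$.

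Sources at distance at least $1-n^{-1/4}$ cannot have $\epsilon$-approximations in the same class. Theorem 3 therefore forces $s=\Omega((n\log n)^{1/3})$. ∎

### D. Proof of Theorem 13

A reduction to few distinct values by preserving power sums appears in [19] for Poisson binomial distributions. For shapes it needs the following derivative bound.

**Lemma 15.** *Let $A$ be monic of degree $k$, with distinct roots in the interior of a $k$-bin $[a,b]$. Let $y(t)$ be the roots of $A-t$. Then, at $t=0$,*
$$\Big\|\frac d{dt}P_{y(t)}\Big\|\le2ke^{-k}(b-a)^{-k}.$$

*Proof:* Write $P=P_{y(0)}$, $\ell!=\prod_j\ell_j!$ and $W_\ell=\det[y_i^{\ell_j}]/\Delta(y)$. By (1),
$$P(\ell)=e^{-\sum y_i}\,\Delta(\ell)W_\ell/\ell!.$$
This expression does not depend on the order of the entries of $\ell$. The sum of the roots does not depend on $t$.

For functions $f_1,\dots,f_k$, the ratio $\det[f_j(y_i)]/\Delta(y)$ is the determinant of the coefficients of their interpolating polynomials at $y$. Write $f=R+Ag$, where $R$ is the interpolant and $g(z)$ is the divided difference of $f$ at $z,y_1,\dots,y_k$. At the roots of $A-t$ we have $f=R+tg$. Differentiation therefore replaces one $f_j$ at a time by its $g_j$.

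Apply this to $f_j=z^{\ell_j-a}$, after extracting $(\prod y_i)^a$ from $W_\ell$. With $h_s$ the complete homogeneous symmetric polynomial, the divided difference of $z^m$ is
$$g(z)=\begin{cases}\displaystyle\sum_{s=k}^mh_{s-k}(y)\,z^{m-s},&m\ge0,\\[2ex]\displaystyle\frac{(-1)^k}{\prod y_i}\sum_{s=0}^{-m-1}h_s(1/y)\,z^{m+s},&m<0.\end{cases}\tag{9}$$
Each term moves one entry $\ell_j$ a distance $s$ towards $a$, without crossing it. Call the resulting vector $\ell'$. Terms with repeated entries vanish. Any other term contributes, in absolute value, its coefficient in (9) times
$$E(\ell,\ell')=e^{-\sum y_i}\,\Delta(\ell)\,|W_{\ell'}|/\ell!.$$
For a fixed distance and direction, each set of entries occurs at most $k$ times as $\ell$, and at most $k$ times as $\ell'$.

*Case $a=0$.* The entries of $\ell'$ are distinct integers, so
$$\frac{\Delta(\ell)}{|\Delta(\ell')|}\le\prod_{i=1}^k\Big(1+\frac si\Big)^2\le4^{s+k}.$$
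Hence $E(\ell,\ell')\le P(\ell')4^{s+k}/s!$. Also $h_{s-k}(y)\le\binom skb^{s-k}$. Summing, the derivative has norm at most $k16^ke^{4b}/k!$. For $b\le k/2500$ this is at most $ke^{-k}b^{-k}$.

*Case $a\ge k$.* Put $\Omega_\ell=W_\ell/\Delta(\ell)>0$. Then
$$E(\ell,\ell')^2=P(\ell)P(\ell')\,\frac{\ell'_j!}{\ell_j!}\,\frac{\Omega_{\ell'}}{\Omega_\ell}.\tag{10}$$

Khare and Tao [22] proved that, when $\mu\subseteq\lambda$ have at most $k$ rows, $s_\lambda(y)/s_\mu(y)$ is nondecreasing in each coordinate on $(0,\infty)^k$. At a constant vector $y=(c,\dots,c)$, we have $\Omega_\ell=c^{|\lambda|}/\prod_{i<k}i!$. Comparing with $c=a$ and $c=b$ bounds the last ratio in (10).

Put $w_s=\prod_{i=1}^s a/(a+i)$. Since the moved entry does not cross $a$, we obtain the following upper bounds.

| Move | Absolute coefficient in (9) | $\ell_j'!/\ell_j!$ | $\Omega_{\ell'}/\Omega_\ell$ |
|---|---|---|---|
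| Down by $s$ | $\binom{s+k-1}{k-1}a^{-k}b^s$ | $a^{-s}w_s$ | $a^{-s}$ |
| Up by $s$ | $\binom{s+k-1}{k-1}a^{-k-s}$ | $a^sw_s$ | $b^s$ |

In either direction, the term is at most
$$a^{-k}\binom{s+k-1}{k-1}(b/a)^s\sqrt{w_s}\,\sqrt{P(\ell)P(\ell')}.$$
For a fixed distance and direction, the last factor sums to at most $k$, by Cauchy–Schwarz.

Let $\beta=\sqrt{k/a}\le1$. Then $b/a\le e^{\beta/4}$, and
$$\beta s+\log w_s\le\int_0^\infty\big(\beta-\log(1+x/a)\big)_+dx=a(e^\beta-1-\beta)\le k.$$
All these terms together are therefore at most
$$2ka^{-k}e^{k/2}\sum_{s\ge0}\binom{s+k-1}{k-1}e^{-\beta s/4}=\frac{2ka^{-k}e^{k/2}}{(1-e^{-\beta/4})^k}\le2k\Big(\frac{5\sqrt e}{\sqrt{ka}}\Big)^k.$$

The extracted factor $(\prod y_i)^a$ contributes a further $a/\prod y_i\le a^{1-k}\le k(ka)^{-k/2}$. The total is at most $2k(9/\sqrt{ka})^k$. The lemma follows from $b-a\le\sqrt{ka}/25$ and $9/25<1/e$. ∎

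To prove Theorem 13, put $\Phi(y)=\sum_i(y_i-a)^k$, so that $0\le\Phi\le n(b-a)^k$. Consider the vectors $y'$ with entries in $[a,b]$, of the same size and sum as $y$, for which
$$\|P_{y'}-P_y\|\le2e^{-k}(b-a)^{-k}\big(\Phi(y')-\Phi(y)\big).\tag{11}$$
They form a compact set containing $y$. Choose $y'$ in this set to maximize $\Phi$.

Suppose $y'$ has $k$ distinct values in $(a,b)$. Take one copy of each, let $A$ be the monic polynomial with these roots, and replace them by the roots of $A-t$ for small $t>0$. The new roots are real, distinct and in $(a,b)$. By Newton's identities, their sum is unchanged and $\Phi$ increases by $kt$. Lemma 15, applied along this path, and (2) show that (11) still holds. This contradicts maximality.

Thus $y'$ has at most $k-1$ distinct interior values, and at most $k+1$ in all. Inequality (11) gives $\|P_{y'}-P_y\|\le2ne^{-k}$. ∎
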